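\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}

\title{\Large\bf Local Strategy-proofness and Dictatorship:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panda, Pramanik and Saxena proved that every unanimous and locally strategy-proof social choice function is dictatorial if the preference domain is minimally rich, \textit{connected with distinct neighbours} and \textit{L-tops-only}. We give a self-contained proof of this theorem in three short steps. It treats any number of voters at once, with no two-voter base case and no analysis of cycles. We also give a short proof of their companion theorem, which drops the L-tops-only hypothesis and assumes strategy-proofness. Finally, we show that under local strategy-proofness the L-tops-only hypothesis cannot be dropped. The example has five alternatives and disproves a conjecture of the same authors.
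\end{abstract}

\section{Introduction}

A voting rule is strategy-proof if no voter can ever gain by misreporting her preference. With at least three alternatives and unrestricted preferences, a unanimous rule with this property must be a dictatorship \citep{G73,S75}. Local strategy-proofness asks for less. It rules out only those profitable misreports that exchange two consecutively ranked alternatives. The two requirements agree on many familiar domains \citep{C12,Sato13}, but not on all, so one may ask on which domains the weaker one still forces dictatorship.

\citet{PPS}, henceforth PPS, answer this question for minimally rich domains, in which every alternative is the top of some preference. Their answer involves two conditions. A domain is \textit{connected with distinct neighbours} if any preference can be reached from any other by swaps within the domain, and if, from any starting point, the first change of top can lead to at least two different alternatives. It is \textit{L-tops-only} if every unanimous and locally strategy-proof social choice function (scf) on it depends only on the voters' tops. Both conditions are necessary, by short arguments. The main theorem of PPS is that together they are sufficient.

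All domains in the following summary are minimally rich, and the number of voters is any $n\geq 2$. Theorems \ref{thm:1}--\ref{thm:3} are due to PPS and keep their numbering. Our contributions are these.

\begin{enumerate}
\item A short proof of the main theorem: On an L-tops-only domain that is connected with distinct neighbours, unanimity and local strategy-proofness imply dictatorship (Theorem \ref{thm:2}).

\item A short proof of the companion theorem: On any domain that is connected with distinct neighbours, unanimity and strategy-proofness imply dictatorship (Theorem \ref{thm:3}). Unlike the original, our proof does not invoke the reduction to two voters of \citet{ACS}.

\item A counterexample: There is a domain on five alternatives that is connected with distinct neighbours and admits a unanimous, locally strategy-proof scf that is neither tops-only nor dictatorial (Theorem \ref{thm:4}). PPS conjectured that no such domain exists.
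\end{enumerate}

Informally, the proof of Theorem \ref{thm:2} runs as follows. Each voter stands at her top, in a graph whose vertices are the alternatives. A voter who crosses an edge can change the outcome only by carrying it along with her. Two voters cannot carry it in different directions, and as a result one voter controls every vertex whose deletion leaves the graph connected. If the outcome were ever away from her top, she could walk to such a vertex without disturbing it, which is absurd.

Apart from PPS, the nearest result is that of \citet{HK}, who settle the same question for sparsely connected domains without restoration. The paper is also related to work on when local incentive constraints imply global ones \citep{KRSYZ} and to dictatorship theorems on restricted domains \citep{ACS,PRS,CZ,Far}. Our arguments draw on pivotal voters \citep{B83} and decisive coalitions \citep{Sen86}. Section \ref{sec5} says precisely what is borrowed.

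Section \ref{sec2} sets out the model. Section \ref{sec3} states the characterization and explains the new proof. Section \ref{sec4} treats domains that need not be L-tops-only, Section \ref{sec5} compares our arguments with earlier ones, and Section \ref{sec6} concludes. Complete proofs, which rely on no outside result, are in the Appendix.

\section{The Framework}\label{sec2}

Fix a finite set $A$ of at least three alternatives and a set $N=\{1,\ldots,n\}$ of $n\geq 2$ voters. A \emph{preference} is a linear order on $A$, and $r_1(P_i)$ denotes the top of the preference $P_i$. A \emph{domain} $\D$ is a set of preferences, and a \emph{profile} is an element $P=(P_1,\ldots,P_n)$ of $\D^n$. Two preferences are \emph{adjacent} if one results from the other by exchanging two consecutively ranked alternatives.

\begin{defn}
A \emph{social choice function} is a map $f:\D^n\to A$. It is \emph{unanimous} if $f(P)=a$ whenever every voter has top $a$.
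\end{defn}

\begin{defn}
An scf $f$ is \emph{strategy-proof} if there are no $i\in N$, $P\in\D^n$ and $P_i'\in\D$ such that $P_i$ ranks $f(P_i',P_{-i})$ strictly above $f(P)$. It is \emph{locally strategy-proof} if there are none with $P_i'$ adjacent to $P_i$.
\end{defn}

\begin{defn}
A coalition $S\subseteq N$ is \emph{decisive over} $a$ if $f(P)=a$ whenever all members of $S$ have top $a$. The scf is \emph{dictatorial} if some single voter is decisive over every alternative.
\end{defn}

\begin{defn}
A domain is \emph{minimally rich} if each alternative is the top of at least one of its preferences.
\end{defn}

We write $\D^{LDICT}$ for the class of minimally rich domains on which all unanimous and locally strategy-proof scfs are dictatorial.

\section{Results}\label{sec3}

\subsection{A Necessary Condition}

Adjacency makes $\D$ a graph. A \emph{top-connected closure} is a connected component of the subgraph formed by the preferences with a given top. A \emph{neighbour} of a closure $C$ is a preference in $\D\setminus C$ that is adjacent to a member of $C$. Its top necessarily differs from the common top of $C$.

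\begin{defn}
A domain is \emph{connected with distinct neighbours} if it is connected as a graph and each top-connected closure has two neighbours with different tops.
\end{defn}

\begin{theorem}[PPS]\label{thm:1}
If $\D$ is minimally rich and all unanimous and locally strategy-proof scfs $f:\D^n\to A$ are dictatorial, then $\D$ is connected with distinct neighbours.
\end{theorem}

We have nothing to add to the two constructions by which PPS prove this. They are recalled in the Appendix for completeness.

\subsection{A Sufficient Condition}

\begin{defn}
An scf $f$ is \emph{tops-only} if $f(P)$ depends only on $(r_1(P_1),\ldots,r_1(P_n))$. A domain $\D$ is \emph{L-tops-only} if all unanimous and locally strategy-proof scfs $f:\D^n\to A$ are tops-only.
\end{defn}

\begin{theorem}[PPS]\label{thm:2}
If $\D$ is minimally rich, L-tops-only and connected with distinct neighbours, then every unanimous and locally strategy-proof scf $f:\D^n\to A$ is dictatorial.
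\end{theorem}

The proof is in Sections 2.1 and 2.2 of the Appendix. Like PPS, we use the graph $G$ on $A$ in which two distinct alternatives are joined if they are the tops of two adjacent preferences in $\D$. Call a vertex $v$ \emph{non-cut} if $G-v$ is connected. There are three steps.

\begin{enumerate}
\item \textit{Each non-cut vertex $v$ has a decisive voter.} Choose a profile with outcome $v$ and as few voters at $v$ as possible. If two voters were at $v$, we could send them to different neighbours of $v$, and the outcome would follow whichever left first. So at most one is at $v$. The others can move freely in $G-v$ without affecting the outcome.
\item \textit{It is the same voter for every non-cut vertex.} Two voters cannot be decisive over two different alternatives.
\item \textit{She is a dictator.} If the outcome differed from her top, she could reach a non-cut vertex along a path that avoids the outcome. The outcome would not move, although she is decisive over that vertex.
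\end{enumerate}

Let $\D^{CDN}$ and $\D^{LTO}$ be the classes of minimally rich domains that are, respectively, connected with distinct neighbours and L-tops-only. Dictatorial scfs are tops-only, so Theorems \ref{thm:1} and \ref{thm:2} give the characterization of PPS.

\begin{remark}\label{R1}
$\D^{LDICT}=\D^{CDN}\cap\D^{LTO}$.
\end{remark}

\section{Beyond L-tops-only Domains}\label{sec4}

Under strategy-proofness the L-tops-only hypothesis is not needed.

\begin{theorem}[PPS]\label{thm:3}
If $\D$ is minimally rich and connected with distinct neighbours, then every unanimous and strategy-proof scf $f:\D^n\to A$ is dictatorial.
\end{theorem}

The proof is in Section 2.3 of the Appendix and again turns on non-cut vertices. We use them to show that a coalition that prevails over its complement on one edge of $G$ is decisive over all alternatives. A minimal such coalition then consists of one voter.

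PPS conjecture in their Section 6 that $\D^{CDN}\subseteq\D^{LTO}$. By Remark \ref{R1}, this would mean that Theorem \ref{thm:3} holds under local strategy-proofness as well. It does not.

\begin{theorem}\label{thm:4}
There is a minimally rich domain $\D$ on five alternatives that is connected with distinct neighbours and admits, for each $n\geq 2$, a unanimous and locally strategy-proof scf $f:\D^n\to A$ that is neither tops-only nor dictatorial.
\end{theorem}

The following example gives the domain and the scf. They are verified in the Appendix.

\begin{example}\label{ex1}
Let $A=\mathbb{Z}_5$, and write a preference as a word, from best to worst. Consider the two sequences
\begin{align*}
\alpha&=(04123,\ 01423,\ 01432),\\
\beta&=(04321,\ 03421,\ 03241,\ 03214,\ 02314,\ 02134,\ 01234).
\end{align*}
To \emph{translate} a word by $t$ is to add $t$ modulo $5$ to each letter. For $t\in\mathbb{Z}_{10}$, let the block $C_t$ be $\alpha$ translated by $t$ if $t$ is even, and $\beta$ translated by $t$ if $t$ is odd. Let $\D$ be the union of the ten blocks. Its fifty preferences form a single cycle, along which the top runs through $0,1,2,3,4$ twice. For $P_1\in C_s$ and $P_2\in C_t$, put
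\[
f(P)=\begin{cases}
r_1(P_1)&\text{if } t-s\in\{0,1,2,3,4\}\pmod{10},\\
r_1(P_2)&\text{if } t-s\in\{5,6,7,8,9\}\pmod{10}.
\end{cases}
\]
Thus whichever of voters 1 and 2 is behind on the cycle gets her top. Control passes from one to the other only when they are in the same block or in opposite blocks, and there they have the same top. \hfill$\blacksquare$
\end{example}

\begin{remark}
For $|A|=5$, the inclusion $\D^{LDICT}\subseteq\D^{CDN}$ is strict.
\end{remark}

\section{Discussion}\label{sec5}

\subsection{The Original Proofs}

The proof of Theorem \ref{thm:2} in PPS uses six lemmas and eight claims. It first shows that every vertex of $G$ lies on a cycle or on a path between two cycles. It then settles the two-voter case by moving a voter's power along paths and around cycles, with separate cases for the position of an edge relative to the cycles. An induction on the number of voters, by cloning, follows with its own cases. The proof given here needs none of these three stages.

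We keep from PPS the graph $G$, its connectedness and minimum degree, and the observation that a voter may walk along a path avoiding the outcome without changing it (compare their Claims 7 and 8). The saving comes from locating the dictator at the non-cut vertices, where one extremal choice of profile handles all voters. In the proof of Theorem \ref{thm:3}, our Claims \ref{C1} and \ref{C2} are coalition versions of their Fact 1 and Claim 10. All of these ingredients are proved again below.

\subsection{Other Dictatorship Results and Methods}

The theorem of \citet{HK} concerns sparsely connected domains without restoration. The short proof of Gibbard's theorems by \citet{Far} concerns isometric domains, in which any two preferences are joined by a path that reverses no pair twice. Example 6 of PPS belongs to neither class, yet satisfies the hypotheses of Theorem \ref{thm:2}. \citet{PRS} study the domain of preferences that are single-peaked on a given connected graph. They show that unanimity and strategy-proofness force random dictatorship exactly when the graph has no leaves. \citet{CZ} work with the graph $G$ and observe that a unanimous and strategy-proof two-voter scf acts as a dictatorship on each of its cycles.

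Several of our tools are classical. Lemma \ref{L1} is the deterministic form of an observation of \citet{G77}, and finding a non-cut vertex at the end of a maximal path is textbook graph theory. Playing two pivotal voters against each other is in the tradition of \citet{B83}, and the fact that two voters' swaps commute is also central to \citet[Lemma 1]{Far}. The proof of Theorem \ref{thm:3} uses option sets \citep{BP} and follows the scheme of field expansion and group contraction of \citet{Sen86}, which \citet{Nin} applies to the Gibbard--Satterthwaite theorem.

\section{Conclusion}\label{sec6}

The sufficiency theorem of PPS reduces to a short argument about the non-cut vertices of a connected graph without leaves. The same vertices give a short proof of their theorem on strategy-proof scfs. Example \ref{ex1} shows that the L-tops-only condition cannot be deleted from their characterization. We leave open how to describe $\D^{LDICT}$ by conditions on the preferences alone.

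\newpage
\appendix
\section*{Appendix}

\subsection*{1. The Proof of Theorem \ref{thm:1}}

\begin{proof}
Suppose that $\D$ is minimally rich but not connected with distinct neighbours. We use the constructions of PPS.

Case 1: $\D$ is not connected. Choose a component $K$. Let $f(P)=r_1(P_1)$ if $P_1\in K$, and $f(P)=r_1(P_2)$ otherwise.

Case 2: $\D$ is connected. Then every top-connected closure has a neighbour, and for some closure $C$, with top $a$, all neighbours have the same top $b\neq a$. Put $K=\D\setminus C$. Let $f(P)=r_1(P_1)$ if $P_1\in K$, and otherwise let $f(P)$ be the better of $a$ and $b$ under $P_2$.

In both cases $f$ is unanimous. Voter 2 always gets the best outcome she can bring about, and voters $3,\ldots,n$ have no influence. If voter 1 does not get her top, no adjacent report changes the outcome: in Case 1 she stays outside $K$, and in Case 2 the outcome is $b$ and she either stays in $C$ or reports a preference with top $b$. So $f$ is locally strategy-proof.

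Voter 1 is not a dictator, because when $P_1\notin K$ some report of voter 2 denies her her top. Nobody else is a dictator, because voter 1 gets her top whenever $P_1\in K$.
\end{proof}

\subsection*{2. The Proofs of Theorem \ref{thm:2} and Theorem \ref{thm:3}}

\subsubsection*{2.1 Two Preliminary Lemmas}

Let $\D$ be minimally rich and connected with distinct neighbours. For each edge $\{a,b\}$ of $G$, fix adjacent preferences $P^{ab},P^{ba}\in\D$ with tops $a$ and $b$ respectively. They differ only in the order of $a$ and $b$. A path has no repeated vertex and may consist of a single vertex.

\begin{lemma}\label{L1}
Let $f$ be locally strategy-proof. If one voter switches from $P^{ab}$ to $P^{ba}$, the outcome either stays the same or changes from $a$ to $b$.
\end{lemma}

\begin{proof}
If the outcome changes from $c$ to $d\neq c$, then local strategy-proofness requires that $P^{ab}$ rank $c$ above $d$ and that $P^{ba}$ rank $d$ above $c$. Hence $(c,d)=(a,b)$.
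\end{proof}

\begin{lemma}\label{L2}
The graph $G$ is connected, and each vertex has at least two neighbours. Every path in $G$ is an initial segment of a path that ends at a non-cut vertex.
\end{lemma}

\begin{proof}
Along a path in $\D$, consecutive tops are equal or joined in $G$. Since $\D$ is connected and minimally rich, $G$ is connected. For any $a$, a top-connected closure with top $a$ has two neighbours with different tops, and both of these tops are joined to $a$.

Extend a given path at its end for as long as possible, and let $v$ be the final vertex. All neighbours of $v$ lie on the path, so they lie in one component of $G-v$. Since $G$ is connected, every component of $G-v$ contains a neighbour of $v$. Hence $G-v$ is connected.
\end{proof}

\subsubsection*{2.2 The Proof of Theorem \ref{thm:2}}

\begin{proof}
Let $f$ be unanimous and locally strategy-proof. It is tops-only, so we may write $f(x)$ for the outcome at the profile of tops $x\in A^n$, and say that voter $i$ stands at $x_i$. By Lemma \ref{L1}:
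\begin{quote}
$(*)$ When a voter steps along an edge from $a$ to $b$, the outcome either stays the same or changes from $a$ to $b$.
\end{quote}
In particular, a step that does not start at the current outcome leaves the outcome unchanged.

\medskip
\noindent\textit{Step 1: For each non-cut vertex $v$, some voter is decisive over $v$.}

Among the $x$ with $f(x)=v$, which exist by unanimity, choose one with the fewest voters at $v$. Suppose that two voters $i$ and $j$ stand at $v$, and let $u\neq w$ be neighbours of $v$. Move $i$ to $u$ and then $j$ to $w$. By minimality the first move changes the outcome, and by $(*)$ the outcome becomes $u$. The second move starts at $v\neq u$, so the outcome remains $u$. Making the two moves in the opposite order shows that the same profile has outcome $w$, a contradiction.

Hence there is a voter $i$ such that nobody else stands at $v$. Take any $y\in A^n$ with $y_i=v$. Every voter $k$ with $x_k\neq y_k$ has $x_k\neq v$. Since $G$ and $G-v$ are connected, she can walk from $x_k$ to $y_k$ with no step starting at $v$. Let these voters do so one after another. By $(*)$, $f(y)=v$.

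\medskip
\noindent\textit{Step 2: One voter is decisive over all non-cut vertices.}

Fix a non-cut vertex $v_0$, which exists by Lemma \ref{L2}, and a voter $i$ who is decisive over it. Let $j$ be decisive over another non-cut vertex $v$. If $j\neq i$, placing $i$ at $v_0$ and $j$ at $v$ would give two outcomes. So $j=i$.

\medskip
\noindent\textit{Step 3: Voter $i$ is a dictator.}

Suppose that $f(x)=a\neq x_i$. By Lemma \ref{L2}, a path from $a$ to $x_i$ extends to a path $(a,\ldots,x_i,\ldots,v)$ with $v$ non-cut, where possibly $v=x_i$. Let $i$ walk along it from $x_i$ to $v$. She never visits $a$, so $(*)$ gives $f(v,x_{-i})=a\neq v$. This contradicts Step 2.
\end{proof}

\subsubsection*{2.3 The Proof of Theorem \ref{thm:3}}

Let $f$ be unanimous and strategy-proof. Changing one report at a time, we obtain the following from strategy-proofness and from Lemma \ref{L1} respectively.
\begin{enumerate}
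\item[(M)] If the outcome is $a$ and some voters switch to preferences with top $a$, the outcome remains $a$.
\item[(C)] If some voters switch from $P^{ab}$ to $P^{ba}$, the outcome either stays the same or changes from $a$ to $b$.
\end{enumerate}

Given the reports of the voters outside a coalition $S$, the \emph{option set} of $S$ is the nonempty set of outcomes that its members can bring about. By (M), if $a$ is in this set, then any reports by $S$ with common top $a$ produce $a$. Thus $S$ is decisive over $a$ if all its option sets contain $a$.

Write $f_S(Q,R)$ for the outcome when the members of $S$ report $Q\in\D$ and the others report $R\in\D$. An \emph{arc} is an ordered pair $(a,b)$ of vertices joined in $G$. Say that $S$ \emph{wins} $(a,b)$ if $f_S(P^{ab},P^{ba})=a$. By unanimity and (C), this outcome is either $a$ or $b$. Therefore:
\begin{enumerate}
\item[(D)] If $S$ does not win $(a,b)$, then $N\setminus S$ wins $(b,a)$.
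\end{enumerate}

\begin{claim}\label{C1}
If $S$ wins $(a,b)$, then every option set of $S$ that contains $b$ also contains $a$.
\end{claim}

\begin{proof}
Fix reports of the other voters for which $b$ is an option. The outcome is $b$ when $S$ reports $P^{ba}$, so by (C) it is $a$ or $b$ when $S$ reports $P^{ab}$. If it were $b$, then (M) would give $f_S(P^{ab},P^{ba})=b$. So it is $a$.
\end{proof}

\begin{claim}\label{C2}
If $S$ wins $(a,b)$, then it wins every arc $(b,c)$ with $c\neq a$.
\end{claim}

\begin{proof}
When the others report $P^{bc}$, unanimity makes $b$ an option for $S$. So $f_S(P^{ab},P^{bc})=a$ by Claim \ref{C1}, and then $f_S(P^{ab},P^{cb})=a$ by (C). If $S$ did not win $(b,c)$, then $N\setminus S$ would win $(c,b)$, and the same argument for $N\setminus S$ would give $f_S(P^{ab},P^{cb})=c$.
\end{proof}

\begin{lemma}\label{L3}
A coalition that wins some arc is decisive over every alternative.
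\end{lemma}

\begin{proof}
Let $S$ win an arc. By Lemma \ref{L2}, extend this arc to a path whose last arc $(u,v)$ ends at a non-cut vertex, and let $w\neq u$ be a neighbour of $v$. By Claim \ref{C2}, $S$ wins $(u,v)$, then $(v,w)$, and then every arc of every path that begins with $(v,w)$. Since $G-v$ is connected, each vertex other than $v$ is the end of such a path. Applying Claim \ref{C1} backwards along these paths shows that every option set of $S$ contains $v$. So $S$ is decisive over $v$.

Suppose that $S$ fails to win some arc. By (D) and the previous paragraph, $N\setminus S$ is decisive over some alternative. That alternative must be $v$, because disjoint coalitions cannot be decisive over different alternatives. But then $f_S(P^{uv},P^{vu})=v$, whereas $S$ wins $(u,v)$. Hence $S$ wins every arc. By Claim \ref{C1} and the connectedness of $G$, every option set of $S$ equals $A$.
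\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
By unanimity, $N$ wins every arc and the empty coalition wins none. Fix an arc $(a,b)$, a minimal coalition $S$ that wins it, and $i\in S$. By Lemma \ref{L3}, $S$ is decisive over every alternative, so it suffices to show that $S=\{i\}$.

Suppose not. Fixing all reports outside $S$ at $P^{ba}$ defines a strategy-proof scf $h$ for the voters in $S$. It is unanimous because $S$ is decisive. A subset of $S$ wins $(a,b)$ under $h$ exactly when it does under $f$. By minimality, $\{i\}$ does not win $(a,b)$, so by (D) for $h$, the coalition $S\setminus\{i\}$ wins $(b,a)$ under $h$. By Lemma \ref{L3} for $h$, it is decisive over $a$ under $h$, and hence wins $(a,b)$. This contradicts the minimality of $S$.
\end{proof}

\subsection*{3. The Proof of Theorem \ref{thm:4}}

\begin{proof}
Take $\D$ and $f$ from Example \ref{ex1}. The domain consists of all translates of the ten words in $\alpha$ and $\beta$. The block $C_t$ has top $t$ modulo $5$, so $\D$ is minimally rich.

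\medskip
\noindent\textit{The domain.} Consecutive words in $\alpha$ are adjacent, and so are consecutive words in $\beta$. Exchanging the first two letters of the last word of $\alpha$ gives $10432$, which is the first word of $\beta$ translated by $1$. Doing the same to the last word of $\beta$ gives $10234$, which is the first word of $\alpha$ translated by $1$. Hence the last word of $C_t$ is adjacent to the first word of $C_{t+1}$ for every $t\in\mathbb{Z}_{10}$, and $\D$ is connected.

We check that these links are the only adjacencies between different blocks. Two different blocks with the same top are translates of $\alpha$ and $\beta$ by the same amount. The words with top $0$ that are outside $\alpha$ and adjacent to a word of $\alpha$ are
\[
04213,\quad 04132,\quad 01243,\quad 01342,
\]
and none is in $\beta$.

An adjacency between different tops exchanges the first two letters. For the first and last words of a block, this exchange gives the links already found. Table \ref{T1} treats the other six words. No entry of its last row is in $\alpha$ or $\beta$, so each of these exchanges leaves $\D$.

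\begin{table}[h!]
\centering
\begin{tabular}{l cccccc}
Word & 01423 & 03421 & 03241 & 03214 & 02314 & 02134\\
\hline
First two letters exchanged & 10423 & 30421 & 30241 & 30214 & 20314 & 20134\\
Translated to have top $0$ & 04312 & 02143 & 02413 & 02431 & 03142 & 03412
\end{tabular}
\caption{The interior words of $\alpha$ and $\beta$}
\label{T1}
\end{table}

The top-connected closures are therefore the blocks. The neighbours of $C_t$ have tops $t-1$ and $t+1$, which differ modulo $5$. So $\D$ is connected with distinct neighbours.

\medskip
\noindent\textit{The scf.} Since $f$ always selects some voter's top, it is unanimous. Let $P_1\in C_s$, $P_2\in C_t$ and $d=t-s\in\mathbb{Z}_{10}$. The two tops agree when $d\in\{0,5\}$. Thus
\[
f(P)=r_1(P_1)\ \text{ for } d\in\{0,1,2,3,4,5\},\qquad
f(P)=r_1(P_2)\ \text{ for } d\in\{5,6,7,8,9,0\}.
\]
An adjacent misreport changes $d$ by at most one. If voter 1 does not get her top, then $d\in\{6,7,8,9\}$, and after her misreport the outcome is still $r_1(P_2)$. If voter 2 does not get her top, then $d\in\{1,2,3,4\}$, and after her misreport the outcome is still $r_1(P_1)$. The other voters have no influence. Hence $f$ is locally strategy-proof.

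Finally, fix $P_1\in C_0$ and the reports of voters $3,\ldots,n$. The outcome is $0$ if $P_2\in C_1$ and $1$ if $P_2\in C_6$, although voter 2 has top $1$ in both cases. So $f$ is not tops-only, and therefore not dictatorial.
\end{proof}

\end{document}
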